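# Lossy Computing with Adaptive Fractional Sampling: The Sparse Limit for Balanced Distortion Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder reads a limited number of samples from each of several correlated memoryless sources and describes a function of them to a decoder. Liu, Simeone and Erkip found the distortion-rate function for two sources whose samples are chosen in advance. Here the encoder may choose each sample after seeing the earlier ones, in any order, and the decoder receives only the message. All alphabets are finite and of arbitrary size.

The main result concerns *balanced* distortion measures, for which all constant guesses are equally good. When the rate and the sampling budgets are scaled by $\alpha\to0$, a single-letter directed information formula gives the distortion-rate function up to $o(\alpha)$. For such measures this also determines the largest distortion reduction per unit of energy. With two sources, the reduction can exceed that of fixed sampling by an arbitrarily large factor.

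The formula is a lower bound at all budgets, but it is not always tight. In a balanced example with many sources and dense sampling, it underestimates the required rate by an arbitrarily large factor.

## I. Introduction

A sensor spends energy on every sample that it acquires and on every bit that it sends. When the destination needs only a function of several correlated sources, the sensor must decide which samples are worth taking, as well as how to compress them.

Liu, Simeone and Erkip [1] formulated this problem for two memoryless sources. The encoder observes a fraction $\theta_k$ of source $S_k$ and sends $R$ bits per slot, and the decoder estimates $T=f(S_1,S_2)$. Their main result [1, Lemma 1], after minimization over the overlap of the two sample sets, reads

$$
D_{\rm fix}(R,\theta)=\min\big\{E\,d(T,\hat T):\ I(S_{\mathcal A};\hat T\mid\mathcal A)\le R,\ \ \Pr[k\in\mathcal A]\le\theta_k\big\}.\tag{1}
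$$

Here $\mathcal A$ is a random set of sources, independent of their values, and $\hat T$ is generated from $(\mathcal A,S_{\mathcal A})$. The result assumes that the samples are selected before any of them is seen.

This paper removes that assumption. The encoder may read one source in some slot, move to other slots, and return later, as it can when the slots are stored records or locations in a static field. As an illustration, let $S_1$ name two of $q$ contestants and let $S_2$ say which of them wins. With fixed sampling, naming the winners of the observed contests costs $\log q$ bits each. We will see that a sparse adaptive sampler, with enough samples of $S_1$, names almost all of them at one bit each.

The closest earlier work is that of Boda and Narayan [2] and of Zhao, Chia and Weissman [3]. Reference [2] treats source-independent random samplers, and memoryless samplers that see the whole current source vector. In [3], actions that depend on a state sequence determine a second sequence, which is then compressed. For lossy compression with noncausal state knowledge, [3, Thm. 4] gives an achievable rate without a matching converse. Section IV shows that this rate can be beaten in the present model. Measurements controlled by the decoder are studied in [4], [5].

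Section II defines the model. Section III first gives bounds for arbitrary budgets, and then proves the main result, Theorem 1: for balanced distortion measures, the lower bound is exact to first order in the sparse limit. Section IV evaluates the gain over (1) in the example above. Section V proves Theorem 2, a converse for all adaptive samplers which shows that Theorem 1 cannot be extended to an equality at all budgets. The general distortion-rate function at fixed budgets is not determined here.

## II. System Model

There are $m\ge2$ sources. The vectors $(S_{1,i},\dots,S_{m,i})$ in slots $i=1,\dots,n$ are independent copies of $S=(S_1,\dots,S_m)\sim p$. The decoder estimates $T=f(S)$ under a distortion measure $d:\mathcal T\times\hat{\mathcal T}\to[0,d_{\max}]$. All alphabets are finite, logarithms are binary, $h$ is the binary entropy function, and $[q]=\{1,\dots,q\}$.

*Definition 1:* An $(n,R,D,\theta)$ code, with $\theta\in[0,1]^m$, has three parts.

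- The *sampler* repeatedly either selects an unread entry $S_{k,i}$ or stops. Its decision is a function of the *history*, the list of entries read so far and their values. On every run it reads at most $n\theta_k$ entries of source $k$.
- The *encoder* maps the final history to a message $M$ with at most $2^{nR}$ values.
- The *decoder* maps $M$ to $\hat T^n$, with $\frac1n\sum_iE\,d(T_i,\hat T_i)\le D$.

*Definition 2:* The distortion-rate function $D(R,\theta)$ is the infimum of the $D$ such that $(n,R,D+\epsilon,\theta)$ codes exist for every $\epsilon>0$ and all large $n$. A code is *transparent* if $M$ determines, for each slot, which sources were read and in what order. Restricting to transparent codes defines $D_{\rm tr}(R,\theta)$.

*Definition 3:* Let $D_{\max}=\min_{\hat t}E\,d(T,\hat t)$. The *total gain* of a code is $nD_{\max}-\sum_iE\,d(T_i,\hat T_i)$. The distortion measure is *balanced* if $E\,d(T,\hat t)=D_{\max}$ for every $\hat t$.

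Hamming distortion is balanced when $T$ is uniform. So is every difference distortion measure when $T$ is uniform on a finite group.

*Remark 1:* The codes of [1] are transparent. A single $(n,R,D,\theta)$ code shows that $D(R,\theta)\le D$, by concatenation and padding with unread slots.

*Remark 2:* A possible history occurs exactly when the entries it lists have the values it lists. Given a history, the slots are therefore independent, and each has law $p$ conditioned on the values read in that slot.

## III. Rate-Distortion Trade-Off with Adaptive Sampling

### A. Arbitrary Budgets

*Definition 4:* A *policy* generates $A_1,Y_1,\dots,A_m,Y_m,\hat T$ from one copy of $S$. Write $V_j=(A^j,Y^j)$ for the *record* after $j$ steps, with $V_0$ constant. The action $A_j\in\{0,1,\dots,m\}$ is drawn from a kernel given $V_{j-1}$, and $Y_j=S_{A_j}$. Action $0$ returns a constant and is followed only by zeros. No source is read twice. Finally, $\hat T$ is drawn from a kernel given $V_m$.

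A policy has distortion $\Delta=E\,d(T,\hat T)$, sampling frequencies $u_k=\Pr[k\in\{A_1,\dots,A_m\}]$, and two information costs,

$$
J=\sum_{j=1}^mI(Y_j;\hat T\mid V_{j-1},A_j),\qquad K=I(S;A^m,\hat T).\tag{2}
$$

The cost $J$ is a causally conditioned directed information [6]. It counts what the answers reveal about $\hat T$, and leaves out what the choice of questions reveals. Minimizing over the compact set of policies, define

$$
D^-(R,\theta)=\min\{\Delta:J\le R,\ u\le\theta\},\qquad D^+(R,\theta)=\min\{\Delta:K\le R,\ u\le\theta\}.
$$

**Lemma 1.** For every distortion measure, rate and budget,

$$
D^-(R,\theta)\le D(R,\theta)\le D_{\rm tr}(R,\theta)=D^+(R,\theta).\tag{3}
$$

For $m=2$ one also has $D^+(R,\theta)\le D_{\rm fix}(R,\theta)$ and $D^+(R+h(\theta_*),\theta)\le D^-(R,\theta)$, where $\theta_*=\min\{\theta_1,\theta_2,1/2\}$.

*Proof:* See Appendix A. ∎

Thus $D^+$ replaces (1) as long as the decoder must know how each slot was sampled. What remains is to find how much can be gained by leaving it in doubt.

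### B. Sparse Sampling

**Theorem 1.** Let the distortion measure be balanced. For every $R>0$ and $\theta\in[0,1]^m$,

$$
D(\alpha R,\alpha\theta)=D^-(\alpha R,\alpha\theta)+o(\alpha)\qquad(\alpha\downarrow0).\tag{4}
$$

If $\sum_k\theta_k\le1$, this says that

$$
\lim_{\alpha\downarrow0}\frac{D_{\max}-D(\alpha R,\alpha\theta)}{\alpha}=\max\{D_{\max}-\Delta:\ J\le R,\ u\le\theta\}.\tag{5}
$$

The theorem rests on the following coding result.

**Lemma 2.** Let the distortion measure be balanced. Fix a policy, put $g=D_{\max}-\Delta$, and let $r>J$. For every $\epsilon>0$ there are a number $s>0$ and a code, of some length $N$, that

1. uses at most $2^{sr}$ messages;
2. reads at most $(1+\epsilon)su_k$ entries of source $k$, for each $k$;
3. has total gain at least $s(g-\epsilon)$.

*Proof:* See Appendix B. ∎

The idea is to let the random choices of the policy carry useful data. The encoder obtains them by compressing another region of slots, and its current record decides which region is used. The decoder does not know that record, so it reconstructs *every* region that might have been used. Its output is correct on the regions that were used. On the others it is an uninformed guess, which costs nothing under a balanced measure. Repeating the construction brings the rate down to $J$.

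Recovering the entropy of an encoder's random choices is the principle of bits-back coding [7]. Codewords whose letters are strategies go back to Shannon [8]. That a decoder need not know which samples matter is familiar from coding with distortion side information [9].

*Proof of Theorem 1:* Multiply the probabilities $\Pr[A_1=k]$, $k\ne0$, by a common factor, keeping their sum at most one and leaving the other kernels unchanged. This multiplies $J$, $u$ and $D_{\max}-\Delta$ by the same factor, because the branch $A_1=0$ contributes to none of them.

Choose $\alpha_0\in(0,1]$ with $\alpha_0\sum_k\theta_k\le1$, and put $g=D_{\max}-D^-(\alpha_0R,\alpha_0\theta)$. Since $\Pr[A_1\ne0]\le\sum_ku_k$, feasible policies can be rescaled in both directions between any $\alpha\le\alpha_0$ and $\alpha_0$. Hence

$$
D_{\max}-D^-(\alpha R,\alpha\theta)=g\alpha/\alpha_0,\qquad0<\alpha\le\alpha_0.\tag{6}
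$$

Apply Lemma 2 to a policy attaining $g$, with $r=(1+\epsilon)\alpha_0R$. For small $\alpha$, pad the code with unread slots to length $\lceil(1+\epsilon)s\alpha_0/\alpha\rceil\ge N$. It then meets the rate $\alpha R$ and the budget $\alpha\theta$. By Remark 1,

$$
\liminf_{\alpha\downarrow0}\frac{D_{\max}-D(\alpha R,\alpha\theta)}\alpha\ge\frac{g-\epsilon}{(1+\epsilon)\alpha_0}.
$$

Letting $\epsilon\to0$ and using (3) and (6) proves (4). Taking $\alpha_0=1$ gives (5). ∎

Suppose now that a bit costs energy $e_0>0$ and a sample of source $k$ costs $e_k>0$. The following is an analogue of capacity per unit cost [10].

**Corollary 1.** For a balanced distortion measure,

$$
\sup_{(R,\theta)\ne0}\frac{D_{\max}-D(R,\theta)}{e_0R+\sum_ke_k\theta_k}=\max\frac{D_{\max}-\Delta}{e_0J+\sum_ke_ku_k},
$$

where the maximum is over policies with $A_1\ne0$ almost surely.

*Proof:* The maximum exists by compactness, and it is nonnegative because $\hat T$ may be constant. For "$\le$", use (3), and condition any policy of positive gain on $A_1\ne0$. This does not change its ratio. For "$\ge$", use Lemma 2, padding the code if necessary, and let $r\downarrow J$ and $\epsilon\downarrow0$. ∎

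## IV. Pairwise Comparisons

Let $q\ge3$. The source $S_1=(C_0,C_1)$ is a uniform ordered pair of distinct elements of $[q]$, and $S_2$ is an independent fair bit. The function $T=(C_{S_2},C_{1-S_2})$ lists the winner and the loser. The decoder names an element of $[q]$. The distortion is $0$ for the winner, $2$ for the loser and $1$ for anyone else. This measure is balanced, with $D_{\max}=1$.

**Proposition 1.** Let $\theta_1=\alpha$ and $\theta_2=R=2\alpha/q$.

1. Adaptive sampling gives $1-D(R,\theta)=(1-o(1))\theta_2$ as $\alpha\downarrow0$.
2. For every $\alpha\in(0,1]$,
$$1-D_{\rm fix}(R,\theta)\le1-D_{\rm tr}(R,\theta)\le\frac{2\theta_2}{\log q}.$$
3. Apply the bound of [3, Thm. 4] to the $\alpha n$ slots in which $S_1$ is read, with state $S_1$ and with the action deciding whether to read $S_2$. The resulting distortion reduction is at most
$$\Big(\frac12+\frac2{\log(q-1)}\Big)\theta_2.$$

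*Proof:* See Appendix C. ∎

The improvement over (1) is thus by a factor of at least $\frac12\log q$ in the sparse limit. For $q=1024$, the reduction per sample of $S_2$ is at most $0.2$ under (1) and less than $0.71$ in part 3, while the optimum tends to $1$.

## V. Grid Sources

The code of Lemma 2 needs many unread slots. We now show that without them $D^-$ may be far out of reach.

Fix integers $q\ge8$ and $L\ge2$. A *line of direction* $x\in[L]$ in the grid $[q]^L$ is obtained by fixing all coordinates except the $x$th. There are $1+Lq^{L-1}$ independent sources: a direction $X$, uniform on $[L]$, and for each line $\ell$ a uniform point $S_\ell$ of that line.

The function is $T=S$, and the decoder outputs a grid point $w$. The distortion is $0$ if $S_\ell=w$ for the line $\ell$ through $w$ of direction $X$, and $1$ otherwise. It is balanced, with $D_{\max}=1-1/q$. Let $\theta$ give budget $1$ to $X$ and $1/(Lq^{L-1})$ to each line.

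**Theorem 2.** For the grid sources, $D^-(\log q,\theta)=0$ and $D^+(\log(qL),\theta)=0$. However, $D(R,\theta)=0$ requires

$$
R\ge\log\big(L(q-1)\big)-h(\delta)-\delta\log(qL),\qquad\delta=\sqrt{2/q}.\tag{7}
$$

*Proof:* See Appendix D. ∎

For $q=8$, the formula $D^-$ allows zero distortion at $3$ bits, whereas (7) demands more than $\frac12\log L$ bits. For fixed $L$ and $q\to\infty$, the least rate for zero distortion is $\log(qL)-o(1)$, so transparent codes are asymptotically optimal.

Theorems 1 and 2 also exhibit an effect that is absent from (1), where unread slots merely add a constant distortion. Suppose that the right side of (7) exceeds $\log q$, and take rate $\alpha\log q$ and budget $\alpha\theta$. A code confined to a preassigned fraction $\alpha$ of the slots reduces the distortion by at most $\alpha(D_{\max}-D(\log q,\theta))$, where $D(\log q,\theta)>0$. By Theorem 1, an unrestricted code reduces it by at least $\alpha D_{\max}-o(\alpha)$. Slots that end up unread are therefore a coding resource.

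## VI. Conclusions

For finite alphabets and balanced distortion measures, directed information gives the exact performance of adaptive fractional sampling in the sparse limit, and the exact gain per unit of energy. With dense sampling it can fail by an unbounded factor in rate.

The counterexample uses many sources, and we do not know whether $D=D^-$ can fail for two. We also do not know whether Theorem 1 holds without balance. The Gaussian and multi-hop problems of [1] are not covered.

## Appendix A: Proof of Lemma 1

### 1) Converses

Fix a code. Let $A_{j,i}$ and $Y_{j,i}$ be the index and value of the $j$th source read in slot $i$, and let $B_{j,i}$ be the history just before that read. If there is no such read, let $A_{j,i}=0$, let $Y_{j,i}$ be the constant, and let $B_{j,i}$ be the final history.

For a nonfinal history $\sigma$, let $O_\sigma$ be the value read next. Each such $\sigma$ is a value of exactly one $B_{j,i}$. Since $M$ is a function of the final history, the chain rule gives

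$$
nR\ge H(M)=\sum_\sigma\Pr[\sigma]\,I(O_\sigma;M\mid\sigma)=\sum_{i,j}I(Y_{j,i};M\mid B_{j,i}).\tag{8}
$$

Let $Q$ be an independent uniform slot. Write $S,A_j,Y_j,\hat T$ for the variables of slot $Q$, and put $B_j=(Q,B_{j,Q})$.

The variable $B_j$ determines $(V_{j-1},A_j)$. By Remark 2, the law of $S$ given $B_j$ depends only on $V_{j-1}$. Hence $S-V_{j-1}-A_j$ and $Y_j-(V_{j-1},A_j)-B_j$ are Markov chains. The same argument with the final history gives $S-V_m-\hat T$.

These variables therefore form a policy, with $\Delta\le D$ and $u\le\theta$. By (8),

$$
R\ge\sum_jI(Y_j;\hat T\mid B_j)=\sum_jI(Y_j;\hat T,B_j\mid V_{j-1},A_j)\ge J.
$$

This proves $D\ge D^-$.

If the code is transparent, $(M,Q)$ determines $(A^m,\hat T)$. Independence of the slots gives $R\ge I(S;M\mid Q)=I(S;M,Q)\ge K$. Thus $D_{\rm tr}\ge D^+$.

### 2) Typicality

A sequence is $\epsilon$-typical if the frequency of each letter is within a factor $1\pm\epsilon$ of its probability. Such a sequence contains no letter of probability zero. The empirical mean of a nonnegative function along it is at most $1+\epsilon$ times the expectation.

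We use three standard facts [11, Chs. 2–3]. Let $\epsilon'<\epsilon$. As $n\to\infty$, the following hold uniformly over $\epsilon'$-typical $x^n$, with $\kappa(\epsilon)\to0$ as $\epsilon\to0$.

- **(T1)** If $Y^n\sim\prod_ip(y_i|x_i)$, then $(x^n,Y^n)$ is $\epsilon$-typical with probability tending to one.
- **(T2)** At least $\max\{1,2^{n(H(Y|X)-\kappa(\epsilon))}\}$ sequences $y^n$ are jointly $\epsilon$-typical with $x^n$.
- **(T3)** Let $X=(X',X'')$ and $\rho>I(X'';Y|X')+\kappa(\epsilon)$. Among $\lfloor2^{n\rho}\rfloor$ independent draws from $\prod_ip(y_i|x_i')$, one is jointly $\epsilon$-typical with $x^n$ with probability tending to one.

In the constructions below, successive typicality tests use strictly increasing tolerances, all at most $\epsilon_0$.

### 3) Achievability of $D^+$

If $R=0$, then $K=0$ forces $\Delta\ge D_{\max}$, and a constant decoder suffices. Let $R>0$, and fix a policy with $K\le R$ and $u\le\theta$.

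In round $j$, the encoder selects an action sequence jointly typical with its current record and performs those reads. It uses a random codebook generated conditionally on the earlier action sequences. By (T3), it suffices that the rate of this codebook slightly exceed

$$
I(Y^{j-1};A_j\mid A^{j-1})=I(S;A_j\mid A^{j-1}).
$$

By Remark 2 and (T1), the new record is typical with high probability. A last round selects $\hat T^n$, at a rate slightly above $I(Y^m;\hat T|A^m)=I(S;\hat T|A^m)$. These informations sum to $K$.

The message lists the selected indices. If a round fails, the encoder uses a reserved index and stops reading. The code is thus transparent, and it always reads at most $(1+\epsilon_0)nu_k$ entries of source $k$. By Remark 2, some choice of codebooks has distortion at most $(1+\epsilon_0)\Delta+o(1)$.

Append $\lceil\eta n\rceil$ unread slots. For small $\epsilon_0$, the rate $R$ and budget $\theta$ are then met. Letting $\eta,\epsilon_0\to0$ gives $D_{\rm tr}\le D^+$.

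### 4) Two sources

Fixed-sampling codes are transparent, so $D^+\le D_{\rm fix}$. The Markov relations of a policy give

$$
K=I(Y_1;A_2\mid A_1)+I(Y_1,Y_2;\hat T\mid A_1,A_2)=J+I(Y_1;A_2\mid A_1,\hat T).
$$

Given $A_1$, the action $A_2$ is determined by whether both sources are read. That event has probability at most $\min\{\theta_1,\theta_2\}$. Hence $K\le J+h(\theta_*)$. ∎

## Appendix B: Proof of Lemma 2

Call $r>0$ *good* if the conclusion of the lemma holds for every $\epsilon>0$. By Lemma 1, $K+1$ is good, with $s=N$. Put

$$
\Lambda_j=H(A_j\mid V_{j-1}),\qquad\Lambda=\sum_j\Lambda_j.
$$

We will prove that

$$
\text{if }r\text{ is good, then every }r'>r\,\frac{J+\Lambda}{r+\Lambda}\text{ is good.}\tag{9}
$$

This suffices. Any number larger than a good one is good. If the infimum $r_0$ of the good numbers exceeded $J$, then letting $r\downarrow r_0$ in (9) would give $r_0\le r_0(J+\Lambda)/(r_0+\Lambda)<r_0$.

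### 1) A reconstruction that includes a strategy

Let $U$ be a table with an entry $U(j,v)$ for each $j$ and each possible value $v$ of $V_{j-1}$. Given $(V_m,\hat T)$, set

$$
U(j,V_{j-1})=A_j,\qquad j=1,\dots,m.\tag{10}
$$

Draw every other entry independently from the law $P_j(\cdot|v,\hat t)$ of $A_j$ given $V_{j-1}=v$ and $\hat T=\hat t$. Define this law arbitrarily when the conditioning event is null. Put $W=(\hat T,U)$.

Consider the probability distribution

$$
P^*(\hat t,\tau)=P(\hat t)\prod_{j,v}P_j\big(\tau(j,v)\mid v,\hat t\big)
$$

on the values of $W$. Almost surely,

$$
\frac{P(W\mid V_m)}{P^*(W)}=\frac{P(\hat T\mid V_m)}{P(\hat T)\prod_jP_j(A_j\mid V_{j-1},\hat T)}.
$$

The expected logarithm of the left side is at least $I(V_m;W)$. The chain rule gives $I(V_m;\hat T)=J+\sum_jI(A_j;\hat T|V_{j-1})$. Therefore

$$
I(V_m;W)\le I(V_m;\hat T)+\sum_jH(A_j\mid V_{j-1},\hat T)=J+\Lambda.\tag{11}
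$$

### 2) The code

Let $r$ be good, let $r'$ be as in (9), and fix $\epsilon>0$. Take an *inner code*, with parameters $s$ and $N$, that satisfies the lemma for $r$ and $\epsilon/2$. Choose $\eta>0$ small, then $\epsilon_0$ small, and then $n$ large. Put

$$
c_j=\Big\lfloor\frac{n(\Lambda_j-\eta)^+}{sr}\Big\rfloor.
$$

The slots of the new code consist of a *main block* of length $n$ and a collection of disjoint *regions*. There is one region for each pair $(j,\mathbf v)$, where $\mathbf v=(v_1,\dots,v_n)$ is a typical sequence of values of $V_{j-1}$. This region has $c_jN$ slots and holds $c_j$ copies of the inner code.

The joint message of these copies takes at most $2^{n(\Lambda_j-\eta)^+}$ values. By (T2), there is an injection $\phi_{j,\mathbf v}$ from these values to the action sequences jointly typical with $\mathbf v$. Finally, draw a codebook of $\lfloor2^{n(J+\Lambda+\eta)}\rfloor$ words independently from $P_W^n$.

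*Sampling.* For $j=1,\dots,m$, let $\mathbf v$ be the current record of the main block. If it is not typical, declare failure and stop. Otherwise, run the inner samplers and encoders on region $(j,\mathbf v)$, obtaining a joint message $G_j$. Then perform the actions $\phi_{j,\mathbf v}(G_j)$ on the main block.

*Encoding.* Send the index of a codeword jointly typical with the final record of the main block. If there is none, declare failure. On any failure, send index $1$. The messages $G_j$ are not sent.

*Decoding.* Let the codeword be $(\hat t_i,\tau_i)_{i\le n}$. Output $\hat t^n$ on the main block. For every region $(j,\mathbf v)$, form the sequence

$$
\big(\tau_1(j,v_1),\dots,\tau_n(j,v_n)\big).
$$

If it lies in the range of $\phi_{j,\mathbf v}$, apply the inner decoders to its preimage. Otherwise, output a fixed sequence on that region.

### 3) Analysis

Each action sequence is jointly typical with the preceding record. By Remark 2, the answers in the main block have law $\prod_iP(y_{j,i}|v_{j-1,i},a_{j,i})$ given the whole history, including the reads made in the regions. By (T1), all records are typical with probability tending to one. The sampling does not depend on the codebook, so (11) and (T3) show that the total failure probability tends to zero.

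In the absence of failure, every pair of final record and codeword letter has positive probability, and hence satisfies (10). On the region used at step $j$, the decoder therefore forms exactly $\phi_{j,\mathbf v}(G_j)$ and recovers $G_j$.

Put $s'=n+s\sum_jc_j$. We verify the three requirements with $s'$ in place of $s$.

*Messages.* We have $s'\ge n+n(\Lambda-m\eta)/r-ms$. The logarithm of the number of messages, divided by $s'$, is therefore at most

$$
r\,\frac{J+\Lambda+\eta}{r+\Lambda-m\eta}+o(1).
$$

This is below $r'$ for small $\eta$ and large $n$.

*Samples.* On every run, the number of reads of source $k$ is at most

$$
(1+\epsilon_0)nu_k+(1+\epsilon/2)su_k\sum_jc_j\le(1+\epsilon)s'u_k.
$$

*Gain.* There are three kinds of slots.

- **Unused regions.** Given the final history, their slots still have law $p$, and their reconstructions are fixed. By balance their expected gain is exactly zero, whether or not a failure occurred.
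- **The main block.** Given a final history without failure, its expected distortion is $\sum_iE[d(T,\hat t_i)|V_m=v_{m,i}]\le n(1+\epsilon_0)\Delta$.
- **Used regions.** The region used at step $j$ is unread when it is selected. Conditionally on the history at that moment, correct decoding of $G_j$ gives expected gain at least $c_js(g-\epsilon/2)$.

The main block and the used regions together contain at most $n+N\sum_jc_j=O(n)$ slots. Failures therefore change the expected gain by $o(n)$. Averaged over the codebook, the total gain is at least

$$
s'(g-\epsilon/2)-n\epsilon_0d_{\max}-o(n)\ge s'(g-\epsilon).
$$

Some fixed codebook does at least as well, and the first two requirements hold for every codebook. This proves (9). ∎

## Appendix C: Proof of Proposition 1

If at most one source is read in a slot, the winner and loser are exchangeable given the record, so the expected gain is zero. Let $\mathcal E$ be the event that both sources are read. Let $\beta$ be the probability that $\mathcal E$ occurs and $\hat T$ is the winner. Every policy within the budget satisfies

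$$
1-\Delta\le\beta\le\Pr[\mathcal E]\le\theta_2.
$$

*Part 1.* With probability $\alpha$, read $S_1$. In that case, with probability $2/q$ read $S_2$ and output the winner, and otherwise output a uniform element outside the pair. Given $S_1$, the output is then uniform on $[q]$. The first term of $J$ is thus zero, and the second is $2\alpha/q$. The gain is $\theta_2$. Hence $1-D^-(R,\theta)=\theta_2$, and Theorem 1 applies.

*Part 2.* Let $C$ be the winner, which is uniform on $[q]$. Apply Fano's inequality on $\mathcal E$, and bound the conditional entropy by $\log q$ elsewhere. This gives

$$
K\ge\log q-H(C\mid A^2,\hat T)\ge\beta\log q-\Pr[\mathcal E].
$$

If $K\le R=\theta_2$, then $\beta\le2\theta_2/\log q$. Lemma 1 completes the proof.

*Part 3.* All quantities are now per slot in which $S_1$ is read. The bound of [3] has an auxiliary variable $Z$ generated from $S_1$, and $\mathcal E$ is determined by $(Z,S_1)$. The output is generated from $Z$ and the values read. The constraints are

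$$
\rho:=I(Z;S_1)+I(S;\hat T\mid Z)\le2/q,\qquad\Pr[\mathcal E]\le2/q.
$$

Put $z=q-1$ and $\lambda=\log z$. Let $\pi(\cdot|Z)$ be the law of $\hat T$ given $Z$, and put $\pi_b=\pi(C_b|Z)$ for $b=0,1$. We use the variational inequality $D_{\rm KL}(P\|P')\ge E_PF-\log E_{P'}2^F$ twice.

First apply it on $\mathcal E$, conditionally on $(S,Z)$, with $F=\lambda\mathbf 1\{\hat T=C\}$, and average over the fair bit $S_2$. Since $\pi_0+\pi_1\le1$, we have $(1+z\pi_0)(1+z\pi_1)\le2z(1+z\pi_0\pi_1)$. Hence

$$
I(S;\hat T\mid Z)\ge\lambda\beta-\tfrac12(\lambda+1)\Pr[\mathcal E]-\tfrac12E\log(1+z\pi_0\pi_1).
$$

Under the product of the marginals of $Z$ and $S_1$, the mean of $\pi_0\pi_1$ is at most $1/(q(q-1))$. A second application gives

$$
E\log(1+z\pi_0\pi_1)\le I(Z;S_1)+\log(1+1/q)\le I(Z;S_1)+2/q.
$$

Thus $\rho\ge\lambda\beta-(\lambda+2)/q$, and so $\beta\le(2/q)(1/2+2/\lambda)$. Multiplying by $\alpha$ finishes the proof. ∎

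## Appendix D: Proof of Theorem 2

Consider the policy that reads $X$, reads a uniformly chosen line of direction $X$, and outputs the answer. It meets the budget and has zero distortion. Its output is uniform and independent of $X$, so $J=\log q$. The chosen line reveals $X$, so $K=\log(qL)$. This proves the two equalities.

To prove (7), we put a code in a normal form, make its failure probability exponentially small, and count dimensions. The second step is a sequential form of Talagrand's concentration argument [12], in the spirit of online tampering [13]. The third is akin to the rank bounds of zero-error information theory [14].

### 1) Reduction to trees

For $x\in[L]^n$, an *$x$-tree* is a map $y\mapsto w$ from $[q]^n$ to $([q]^L)^n$ that is computed as follows. Each slot is visited exactly once. The next slot $i$, and all coordinates of $w_i$ except the $x_i$th, are chosen as functions of the $y$-values of the slots already visited. The $x_i$th coordinate of $w_i$ is $y_i$.

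Suppose that $D(R,\theta)=0$. Fix $0<\epsilon<1/32$, and take a code of large length $n$ with distortion at most $\epsilon$. We may assume that it reads all of $X^n$ first. It makes at most $n$ reads of line sources.

Call slot $i$ *confirmed* if a read in that slot, of a line of direction $X_i$, returned $\hat T_i$. Given the final history, an unconfirmed slot has expected distortion at least $1-1/q\ge1/2$. The expected number of unconfirmed slots is therefore at most $2\epsilon n$. The slots with two or more line reads are no more numerous than those with none, and the latter are unconfirmed.

Let $W_i$ be the first answer obtained in slot $i$ from a line of direction $X_i$. Where there is none, define $W_i$ by an extra read of a fixed such line after the code has finished. In a confirmed slot with exactly one line read, $W_i=\hat T_i$. Hence

$$
E\,|\{i:W_i\ne\hat T_i\}|\le4\epsilon n.\tag{12}
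$$

Every new read of a line returns a uniform point of it, independently of the past. We may therefore supply the free coordinates of the reads that define $W^n$ from a uniform $y\in[q]^n$, and answer all other line reads from an independent table. Fix that table so that (12) still holds. For each value $x$ of $X^n$, the map $y\mapsto W^n$ is now an $x$-tree.

Let $\mathcal C_1$ be the set of words that differ from some decoder output in at most $16\epsilon n$ slots. Then

$$
\log|\mathcal C_1|\le n\big(R+h(16\epsilon)+16\epsilon L\log q\big).\tag{13}
$$

By Markov's inequality, $\Pr[W^n\in\mathcal C_1]\ge3/4$. So there is a set $\mathcal X$ of at least $L^n/2$ sequences $x$ whose trees land in $\mathcal C_1$ with probability at least $1/2$.

### 2) Making failures exponentially rare

Fix $x\in\mathcal X$ and $t>0$. We build a new $x$-tree that simulates the old one but sometimes feeds it a false answer.

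At a node of the old tree, let $\pi$ be the probability of ending in $\mathcal C_1$ under uniform future answers. Let $\pi_1,\dots,\pi_q$ be the values at its children, and let $\pi^*$ be their maximum. When the true answer is $b$, feed $b$ to the simulation if $\pi_b\ge e^{-t}\pi^*$, and otherwise feed a maximizer.

The new tree visits the same slots and fixes the same coordinates as the simulation, but it outputs the true $y_i$ as the free coordinate. Since $\pi$ stays positive, the simulated word always lies in $\mathcal C_1$.

For uniform $b$, put $\xi=\min\{e^t,\pi^*/\pi_b\}\in[1,e^t]$. Then $\xi+e^t/\xi\le1+e^t$. Taking expectations and using the arithmetic-geometric mean inequality,

$$
E[\xi]\,E[1/\xi]\le\frac{(1+e^t)^2}{4e^t}=\cosh^2(t/2)\le e^{t^2/4}.
$$

Also $\pi/\pi^*\le E[1/\xi]$. If $\pi'$ is the value at the child reached by the simulation, it follows that

$$
E\Big[\frac{e^{t\mathbf 1\{\text{false answer}\}}}{\pi'}\Big]=\frac{E[\xi]}{\pi^*}\le\frac{e^{t^2/4}}{\pi}.
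$$

Let $\nu$ be the total number of false answers. Since $\pi$ starts at $1/2$ or more and ends at $1$, iteration gives $Ee^{t\nu}\le2e^{nt^2/4}$. With $t=2\delta$,

$$
\Pr[\nu>\delta n]\le2e^{-\delta^2n}=2e^{-2n/q}\le\tfrac12(1-1/q)^n
$$

for large $n$, because $e^{-2/q}<1-1/q$.

Let $\mathcal C_2$ consist of the words obtained from $\mathcal C_1$ by changing one coordinate in each of at most $\delta n$ slots. Since $\delta\le1/2$,

$$
\log|\mathcal C_2|\le\log|\mathcal C_1|+n\big(h(\delta)+\delta\log(qL)\big).\tag{14}
$$

For each $x\in\mathcal X$ we now have an $x$-tree $F_x$ that maps all but at most $\frac12(q-1)^n$ inputs into $\mathcal C_2$.

### 3) Counting dimensions

Let $\mathcal M$ be the space of real functions on $[q]^n$ that sum to zero along every axis-parallel line. It is the $n$-fold tensor product of the zero-sum functions on $[q]$, so its dimension is $(q-1)^n$. Let $\mathcal M_x$ be the subspace of functions that vanish outside $F_x^{-1}(\mathcal C_2)$. Then

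$$
\dim\mathcal M_x\ge\tfrac12(q-1)^n.
$$

For a map $F$, write $(F_*\mu)(w)=\sum_{y:F(y)=w}\mu(y)$. For $x'\in[L]^n$, let $\Pi_{x'}(w)\in[q]^n$ list the $x'_i$th coordinate of each $w_i$. We claim that, for $\mu\in\mathcal M$,

$$
(\Pi_{x'}\circ F_x)_*\mu=\begin{cases}\mu,&x'=x,\\0,&x'\ne x.\end{cases}\tag{15}
$$

The first case holds because $\Pi_x\circ F_x$ is the identity.

For the second, let $\mathcal I=\{i:x_i\ne x_i'\}$, and let $i(y)$ be the last slot of $\mathcal I$ that is visited on input $y$. For $i\in\mathcal I$, the map $\Pi_{x'}$ extracts a coordinate that was fixed before $y_{i(y)}$ was read. For $i\notin\mathcal I$, it extracts $y_i$. Changing only $y_{i(y)}$ therefore changes neither $\Pi_{x'}(F_x(y))$ nor $i(y)$.

It follows that every fiber of $\Pi_{x'}\circ F_x$ is a disjoint union of complete axis-parallel lines. The sum of $\mu$ over each fiber is thus zero, which proves (15).

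Now consider the linear map

$$
\bigoplus_{x\in\mathcal X}\mathcal M_x\to\mathbb R^{\mathcal C_2},\qquad(\mu_x)_x\mapsto\sum_x(F_x)_*\mu_x.
$$

By (15), applying $(\Pi_{x'})_*$ to the image recovers $\mu_{x'}$. The map is therefore injective, and

$$
|\mathcal C_2|\ge\tfrac14L^n(q-1)^n.
$$

Combine this with (13) and (14), and let $n\to\infty$ and then $\epsilon\to0$. This gives (7). ∎
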